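\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sA}{\mathcal A}
\newcommand{\sC}{\mathcal C}
\newcommand{\sD}{\mathcal D}
\newcommand{\sR}{\mathcal R}
\newcommand{\sT}{\mathcal T}
\newcommand{\sX}{\mathcal X}
\newcommand{\sZ}{\mathcal Z}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Gen}{\textit{Gen-error}}
\newcommand{\Qb}{\overline Q}
\newcommand{\Saug}{\widetilde S}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Generalization Bounds for Generative Data Augmentation\\ via the Bias of the Generator}
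\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative data augmentation enlarges a set of $n$ real examples by $m$ draws from a generator fitted to that set. The stability bound of Zheng, Wu and Li for this procedure contains the total variation distance between the trained generator and the true distribution. This distance usually grows with the dimension and may equal one. The tightness of their bound was left open. We show that \textit{for a stable generator this distance can be replaced by the bias, the distance between the averaged generator and the true distribution}. Suppose that the learner is $\beta$-stable with loss in $[0,M]$, and that one real example moves the law of one synthetic draw by at most $\tau$. Apart from the bias, the generalization error is then of order at most $\kappa\beta\log(e/\delta)+M\sqrt{\kappa\log(e/\delta)/(n+m)}$ with probability $1-\delta$, where $\kappa=1+nm^2\tau^2/(n+m)$. The full form of our bound implies the earlier theorem with its logarithmic factors deleted. We also prove that \textit{for $m\ge n$ the bound is optimal up to a universal constant, jointly in the bias, both stability constants, both sample sizes and the confidence level}. For a $d$-dimensional Gaussian mixture with estimated mean and $\beta=O(M/(n+m))$, the rate improves from $\sqrt{d/n}$ to $d/n+1/\sqrt n$.
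\end{abstract}

\section{Introduction}

Samples from generative models are now a common supplement to real training data, with gains reported in image classification~\cite{azizi} and adversarial training~\cite{wang}. In generative data augmentation (GDA), the generator is fitted to the same real examples that the learner receives. The augmented set is therefore neither independent nor identically distributed.

Zheng, Wu and Li~\cite{zwl} gave a general stability bound for GDA. Its leading term is the total variation distance between the true distribution and the trained generator. The bound is thus informative only if the generator learns the whole distribution, which is usually much harder than the prediction problem. Their remaining terms involve the stability of the joint law of all synthetic examples, which degrades as more examples are drawn. The recent inequality of Nguyen-Cung and Nguyen~\cite{nn1} removes the logarithmic factors from their proof, but changes neither feature. This leaves two questions.
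\begin{itemize}
\item \textit{Can GDA generalize when the trained generator is far from the true distribution?}
\item \textit{What is the exact price of using the same data for the generator and the learner?}
\end{itemize}

We answer the first question in Section~\ref{sec:general}. Let $n$ and $m$ be the numbers of real and synthetic examples, $N=n+m$, and $L=\log(e/\delta)$. Informally, Theorem~\ref{thm:main} says that
\[
|\Gen|\lesssim \text{bias of the generator}+\kappa\beta L+M\sqrt{\frac{\kappa L}{N}},
\qquad \kappa=1+\frac{nm^2\tau^2}{N}.
\]
Here $\beta$ is the stability of the learner, $M$ bounds the loss, and $\tau$ is the stability of a \emph{single} draw from the generator. The bias is the error that remains after averaging the generator over its training set. The random part of the generator's error is paid for only through $\kappa$. The main difficulty is that this random part is a nonlinear function of the data, and it is tested against a loss learned from the same data.

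The second question is answered in Section~\ref{sec:lower}. For $m\ge n$, Theorem~\ref{thm:lower} matches our bound for every choice of bias and stability constants, down to failure probabilities that are exponentially small in $n$. In particular, the quadratic factor $nm\tau^2$ multiplying $\beta$ cannot be avoided.

Sections~\ref{sec:gmm} and~\ref{sec:deep} specialize the bound to the binary Gaussian mixture model (bGMM) and to ensembles of arbitrary generative models. All proofs are in Appendix~\ref{app}.

\section{Preliminaries}

\subsection{Notations}

Examples lie in a standard Borel space $\sZ$ and have distribution $\sD$. All maps are assumed measurable. Two samples are \emph{neighbors} if they differ in one entry. For $S=(z_1,\dots,z_n)$, the sample $S^{i\leftarrow z}$ has $z_i$ replaced by $z$, and $S_I=(z_i)_{i\in I}$. We write $\|X\|_p=(\E|X|^p)^{1/p}$ for a real random variable $X$, and $\TV(P,Q)=\sup_E|P(E)-Q(E)|$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

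The loss $\ell$ takes values in $[0,M]$. A hypothesis $h$ has risk $\sR_P(h)=\int\ell(h,z)P(dz)$ under $P$, and average loss $\widehat\sR_T(h)$ on a sample $T$. For $\delta\in(0,1)$ we put
\[
L=\log(e/\delta),\qquad
\Psi_k(\gamma)=\min\Bigl\{M,\ \gamma L+M\sqrt{L/k}\Bigr\}.
\]

\subsection{Generative data augmentation}

A generator is a Markov kernel $S\mapsto Q_S$ from $\sZ^n$ to $\sZ$. We draw $S\sim\sD^n$ and then $S_G\sim Q_S^m$. The learner $\sA$ receives $\Saug=(S,S_G)$, of size $N=n+m$, and
\[
\Gen=\sR_{\sD}(\sA(\Saug))-\widehat\sR_{\Saug}(\sA(\Saug)).
\]
The mixed distribution is $\widetilde\sD=\frac nN\sD+\frac mNQ_S$. The averaged generator is $\Qb=\E_SQ_S$, and we call $\TV(\sD,\Qb)$ the \emph{bias}. By convexity, the bias is at most $\E\,\TV(\sD,Q_S)$. In~\cite{zwl}, the objects $n,m,N,Q_S,\Qb$ are written $m_S,m_G,m_T,\sD_G(S),\sD_G$.

\subsection{Generalization via algorithmic stability}

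\begin{mydef}[Stability]
The learner is $\beta$-stable if $|\ell(\sA(T),z)-\ell(\sA(T'),z)|\le\beta$ for all neighbors $T,T'\in\sZ^N$ and all $z$. The generator is $\tau$-stable if $\TV(Q_S,Q_{S'})\le\tau$ for all neighbors $S,S'\in\sZ^n$.
\end{mydef}

Every generator is $1$-stable. For one refinement we also use
\[
\omega^2=\sup_{\varphi:\sZ\to[0,1]}\ \sup_{S,i}\ \operatorname{Var}_{z\sim\sD}\Bigl(\int\varphi\,dQ_{S^{i\leftarrow z}}\Bigr)\le\tau^2 .
\]

On $k$ i.i.d.\ examples, the worst-case generalization error of a $\beta$-stable learner has order $\Psi_k(\beta)$; see~\cite{nn1,dew,nn2}. For GDA, the known result uses $\sT=\sup\TV(Q_S^m,Q_{S'}^m)$. The supremum is over all neighbors, as in the proof in~\cite{zwl}.

\begin{theorem}[Theorem 3.1,~\cite{zwl}]\label{thm:old}
For a $\beta$-stable learner, with probability at least $1-\delta$,
\[
|\Gen|\lesssim\frac mNM\TV(\sD,Q_S)
+\frac{M(\sqrt n+\sqrt m)+n\sqrt m\,\beta}{N}\sqrt L
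+\frac{\beta(n\log n+m\log m)+M\sT n\log n}{N}L .
\]
\end{theorem}

\section{Main theoretical results}

We state the general upper bound (Theorem~\ref{thm:main}), the matching lower bound (Theorem~\ref{thm:lower}), and two specializations (Theorems~\ref{thm:gmm} and~\ref{thm:deep}).

\subsection{General generalization bound}\label{sec:general}

With $h=\sA(\Saug)$, the error splits into three parts:
\begin{equation}\label{eq:split}
\Gen=\frac mN\underbrace{\bigl(\sR_{\sD}(h)-\sR_{\Qb}(h)\bigr)}_{\text{bias term}}
+\frac mN\underbrace{\bigl(\sR_{\Qb}(h)-\sR_{Q_S}(h)\bigr)}_{\text{fluctuation }\Delta_{\fl}}
+\underbrace{\sR_{\widetilde\sD}(h)-\widehat\sR_{\Saug}(h)}_{\Delta_{\mix}} .
\end{equation}
Theorem~\ref{thm:old} bounds the first two parts together, by the worst case over all bounded losses. However, a stable learner has limited ability to align its loss with $Q_S-\Qb$. To prove this, we write $Q_S-\Qb$ as a combination of linear statistics of subsamples. We then control each statistic by a moment inequality that holds jointly over the real and synthetic data.

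\begin{theorem}[Generalization bound for GDA, proof in Appendix~\ref{app:main}]\label{thm:main}
Let the learner be $\beta$-stable and the generator $\tau$-stable. Put $\gamma=(1+m\tau)\beta$ and
\[
E_{\mix}=\frac nN\Psi_n(\gamma)+\frac mN\Psi_m(\beta),\qquad E_{\fl}=n\tau\,\Psi_n(\gamma).
\]
For any $\delta\in(0,1)$, with probability at least $1-\delta$, we have $|\Delta_{\mix}|\lesssim E_{\mix}$, $|\Delta_{\fl}|\lesssim E_{\fl}$, and
\begin{equation}\label{eq:main}
|\Gen|\lesssim\frac mN\min\Bigl\{M\TV(\sD,Q_S),\ M\TV(\sD,\Qb)+E_{\fl}\Bigr\}+E_{\mix}.
\end{equation}
These statements also hold with $E_{\fl}$ replaced by
\begin{equation}\label{eq:refined}
E_{\fl}'=n\tau\gamma L+M\omega\sqrt{nL}+M\tau L\log(en).
\end{equation}
In particular, with $\kappa=1+nm^2\tau^2/N$ and probability at least $1-\delta$,
\begin{equation}\label{eq:kappa}
|\Gen|\lesssim\frac mNM\TV(\sD,\Qb)+\kappa\beta L+M\sqrt{\frac{\kappa L}{N}} .
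\end{equation}
\end{theorem}

\begin{remark}
\textbf{Comparison with Theorem~\ref{thm:old}.} Take the smallest admissible $\tau$. Kontorovich~\cite{kon} proved that $\TV(P^m,Q^m)\gtrsim\min\{1,\sqrt m\,\TV(P,Q)\}$, so $\sT\gtrsim\min\{1,\sqrt m\,\tau\}$. It follows that
\[
\min\{M,m\tau\beta L\}\lesssim\sqrt m\,\beta+M\sT L .
\]
Indeed, this is immediate if $\sqrt m\,\beta\ge M$ or $\sqrt m\,\tau\ge1$. Otherwise $m\tau\beta=(\sqrt m\,\tau)(\sqrt m\,\beta)\lesssim M\sT$. Hence the first branch of~\eqref{eq:main} already implies Theorem~\ref{thm:old}, with $\log n$ and $\log m$ replaced by $1$.

The second branch can be much smaller. If $Q_S$ is the empirical measure and $\sD$ has no atoms, then $\TV(\sD,Q_S)=1$, while the bias is zero and $\tau\le1/n$. For $m\ge n$ and $\beta=M/N$, Theorem~\ref{thm:old} is then vacuous, whereas~\eqref{eq:kappa} gives $M/\sqrt n$ at fixed confidence.
\end{remark}

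\begin{remark}
\textbf{Augmentation size.} We have $\kappa/N\le1/N+n\tau^2$. So if $\beta=O(M/N)$, the last two terms of~\eqref{eq:kappa} are those of an i.i.d.\ problem with about $\min\{N,1/(n\tau^2)\}$ examples. Once $m$ exceeds both $n$ and $1/(n\tau^2)$, further synthetic data do not change the order of the bound.
\end{remark}

\begin{remark}
\textbf{Faster rates with a large divergence.} Corollary~3.1 of~\cite{zwl} decides whether GDA has a faster rate from the size of $\TV(\sD,Q_S)$. Its negative half describes their upper bound, and it can fail for the error itself. Let $\sD$ have no atoms, and consider the idealized fine-tuned generator
\[
Q_S=(1-n^{-1/4})\sD+n^{-1/4}\cdot\frac1n\sum_{i=1}^n\delta_{z_i}.
\]
Then $\TV(\sD,Q_S)=n^{-1/4}$, the bias is zero, and $\tau=n^{-5/4}$. With $m=n^2$ and $\beta=M/N$, the bound~\eqref{eq:kappa} gives $Mn^{-3/4}$ at fixed confidence.
\end{remark}

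\subsection{Tightness of the bound}\label{sec:lower}

\begin{theorem}[Matching lower bound, proof in Appendix~\ref{app:lower}]\label{thm:lower}
There are universal constants $c,L_0>0$ with the following property. Let $m\ge n$, $M>0$, $\beta\ge0$, $\tau,\varepsilon\in[0,1]$ and $L_0\le L\le n$. There exist a distribution on a finite space, a $\tau$-stable generator with bias at most $\varepsilon$, and a $\beta$-stable learner with loss in $[0,M]$ such that, with probability greater than $\delta$,
\[
|\Gen|\ge c\min\Bigl\{M,\ \frac mN\bigl(M\varepsilon+E_{\fl}\bigr)+E_{\mix}\Bigr\}.
\]
The generator and the learner are invariant under permutations of their inputs. If $\tau\ge1/n$, the right side has order $\min\{M,\ M\varepsilon+\kappa\beta L+M\sqrt{\kappa L/N}\}$.
\end{theorem}

\begin{remark}
\textbf{Origin of the quadratic factor.} One real example influences about $m\tau$ synthetic ones. This raises the sensitivity of the learner from $\beta$ to $(1+m\tau)\beta$. It also raises the effective weight of that example in the training loss from $1/N$ to $(1+m\tau)/N$. Our construction makes both effects occur together, with zero bias.
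\end{remark}

\begin{remark}
\textbf{Exact conditions for generalization.} Fix $M=1$ and a small $\delta$, and let $m\ge n\to\infty$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the worst-case error over the class with parameters $(\varepsilon,\beta,\tau)$ tends to zero if and only if
\[
\varepsilon\to0,\qquad\beta\to0,\qquad n\tau^2\to0,\qquad n\tau\min\{1,m\tau\beta\}\to0 .
\]
In particular, zero bias gives no guarantee once $\tau$ has order $n^{-1/2}$.
\end{remark}

\subsection{Theoretical results on bGMM}\label{sec:gmm}

\textbf{Distribution setting.} The label $y$ is uniform on $\{-1,1\}$ and $x\mid y\sim\mathcal N(y\boldsymbol\mu,\sigma^2I_d)$, with $\sigma$ known.

\noindent\textbf{Conditional generative model.} The generator computes $\widehat{\boldsymbol\mu}=\frac1n\sum_iy_ix_i$ and samples from the same model with $\widehat{\boldsymbol\mu}$ in place of $\boldsymbol\mu$.

\noindent\textbf{Learner.} We allow any learner with loss in $[0,M]$ and $\beta\le KM/N$, where $K\ge1$. This differs from the example in~\cite{zwl}, which estimates separate class means and variances and uses a quadratic loss.

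\begin{theorem}[Generalization bound for bGMM, proof in Appendix~\ref{app:gmm}]\label{thm:gmm}
In this setting, for every $m$, with probability at least $1-\delta$,
\[
|\Gen|\lesssim M\sqrt{\frac Ln}+KM\,\frac{(d+L+\log^2n)L}{n}.
\]
\end{theorem}

\begin{remark}
\textbf{Dependence on the dimension.} Here $\TV(\sD,Q_S)$ typically has order $\min\{1,\sqrt{d/n}\}$. For $m\ge n$, no bound containing this divergence can do better than that. For fixed $K$, $M$ and $\delta$, Theorem~\ref{thm:gmm} gives $d/n+1/\sqrt n$, which is of smaller order whenever $1\ll d\ll n$.
\end{remark}

\subsection{Implications on deep generative models}\label{sec:deep}

The constant $\tau$ is hard to estimate for a trained network, but ensembling enforces it. Let $G$ be any procedure that maps $k$ examples to a distribution, such as the training of a GAN or a diffusion model. Suppose that $n=qk$. Split $S$ into consecutive blocks $X_1,\dots,X_q$ of size $k$, and let $Q_S=\frac1q\sum_jG(X_j)$.

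\begin{theorem}[Generalization bound for ensembles, proof in Appendix~\ref{app:deep}]\label{thm:deep}
For this generator and any $\beta$-stable learner, with probability at least $1-\delta$,
\[
|\Gen|\lesssim\frac mNM\TV\bigl(\sD,\E G(X_1)\bigr)+\frac{N\beta L}{q}+M\sqrt{\frac Lq}.
\]
\end{theorem}

\begin{remark}
\textbf{No capacity term.} The architecture of $G$ and the dimension enter only through the bias. For example, take $k=1$ and let $G$ add Gaussian noise to the input. If the class-conditional laws have densities, then the bias tends to zero with the noise level, while $\TV(\sD,Q_S)$ tends to one.
\end{remark}

\section{Related work}

\textbf{Theory of synthetic data.} The closest work is~\cite{zwl}, whose setting we adopt. Fu et al.~\cite{fu} develop a related stability analysis for self-consuming training loops, and Kua and Song~\cite{kua} apply Theorem~\ref{thm:old} in a study of deep networks. Other recent bounds measure the error of the trained generator in Wasserstein distance~\cite{abey,qi}. We know of no earlier stability bound for GDA that depends on the generator's accuracy only through its average.

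\noindent\textbf{Algorithmic stability theory.} The bound of Bousquet and Elisseeff~\cite{be} was sharpened in~\cite{fv,bkz}. Nguyen-Cung and Nguyen~\cite{nn1} removed the last logarithm by counting fixed points of a random map on the cube. That idea is the basis of our Lemma~\ref{lem:linear}. We adapt it to larger alphabets and to sensitivities that are random because the synthetic sample is redrawn. The mean-square stability bounds for randomized algorithms in~\cite{yuan,nn2} control averages over the seed, whereas we need tails over $S_G$ as well.

Lower bounds for i.i.d.\ data are due to Liu and Lu~\cite{liulu} at constant confidence, and to Dewasurendra~\cite{dew} and Nguyen-Cung and Nguyen~\cite{nn2} at high confidence. To our knowledge, the use of one rare extreme score to obtain an exponential tail goes back to~\cite{dew}. The new part of Theorem~\ref{thm:lower} is its dependence on $\tau$.

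\noindent\textbf{Nonlinear statistics and couplings.} Our decomposition of $Q_S-\Qb$ averages the Doob martingale over all orders of the sample, as in the Shapley value~\cite{shapley}. It was suggested by the reduction of nonlinear vector-valued functions to linear ones in the work of Ivanisvili, van Handel and Volberg~\cite{ivv}, which has a Gaussian precursor due to Maurey and Pisier. We also use simultaneous couplings of many distributions~\cite{kt,as}.

\section{Conclusion}

For a stable generator, the divergence term in the generalization bound for GDA can be reduced to the bias. The remaining cost of reusing the data is at most that of multiplying $\log(e/\delta)$ by $\kappa$ in the i.i.d.\ bound. For $m\ge n$ we have determined the worst-case error up to a constant.

\noindent\textbf{Limitations.} The results concern the gap between risk and training loss, so they do not by themselves show that GDA lowers the risk. Optimality is proved for classes defined by $(\varepsilon,\beta,\tau)$. We do not claim it when $\TV(\sD,Q_S)$ or $\omega$ is also constrained. We do not estimate the bias of particular deep models, and we report no experiments.

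\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use one external result. It is stated in~\cite{as} for real random variables, with the stronger bound $2\TV/(1+\TV)$. It applies here because $\sZ$ is Borel isomorphic to a Borel subset of the line.

\begin{lemma}[Theorem 2,~\cite{as}]\label{lem:couple}
Any finite family $(P_s)$ of distributions on $\sZ$ has a coupling $(Y_s)$ with $\Prob(Y_s\ne Y_t)\le2\TV(P_s,P_t)$ for all $s,t$.
\end{lemma}

The next lemma treats linear statistics.

\begin{lemma}[Moment bound with a redrawn synthetic sample]\label{lem:linear}
Let $X=(X_1,\dots,X_k)\sim P^k$ take values in $\sX^k$, and let $x\mapsto Q_x$ be a $\tau$-stable kernel from $\sX^k$ to $\sZ$. Given $X$, let $W\sim Q_X^m$, where $m\ge0$. Suppose that the functions $f_i:\sX^k\times\sZ^m\times\sX\to[-a,a]$, $i\in[k]$, satisfy the following for all $x,w,z$:
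\begin{itemize}
\item $\int f_i(x,w;\cdot)\,dP=0$ and $\int f_i(x,w;\cdot)^2\,dP\le v$;
\item changing one entry of $x$ changes $f_i(x,w;z)$ by at most $b$;
\item changing one entry of $w$ changes $f_i(x,w;z)$ by at most $b'$, where $b'\le b$.
\end{itemize}
Then, for every $p\ge1$,
\[
\Bigl\|\sum_{i=1}^kf_i(X,W;X_i)\Bigr\|_p\lesssim k(b+m\tau b')p+\sqrt{kvp}+a\min\{p,k\}.
\]
\end{lemma}

\begin{proof}
We may assume $a,v>0$. Let $Y$ denote the sum, put $A=\max\{4a,\,66k(b+m\tau b')\}$, and fix $\lambda$ with $|\lambda|\le1/A$.

\textbf{Step 1: a finite inequality.} Let $J\ge2$, and let $g_i(s;j)\in[-\frac14,\frac14]$ be given for $i\in[k]$, $s\in[J]^k$ and $j\in[J]$. Define
\[
\mu_i^s(j)=\frac{e^{g_i(s;j)}}{\sum_{l}e^{g_i(s;l)}},\qquad
\pi(s)=\prod_i\mu_i^s(s_i),\qquad
\Delta(s,t)=\max_{i,j}|g_i(s;j)-g_i(t;j)|.
\]
With $d_H$ the Hamming distance, let
\[
K(s)=1+\sum_{t\ne s}\bigl(6\Delta(s,t)/J\bigr)^{d_H(s,t)}.
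\]
We claim that
\begin{equation}\label{eq:finite}
J^{-k}\sum_s\bigl(J^k\pi(s)\bigr)^{1/2}\le\Bigl(J^{-k}\sum_sK(s)\Bigr)^{1/2}.
\end{equation}

Take independent standard exponential variables $\xi_{ij}$. Define a random map on $[J]^k$ by $\Phi(s)_i=\arg\min_j\xi_{ij}/\mu_i^s(j)$. Then $\Prob(\Phi(s)=s)=\pi(s)$.

Suppose that $s_i\ne t_i$, and write $R_j=\xi_{ij}/\mu_i^s(j)$. Given $\Phi(s)_i=s_i$, the variables $R_{s_i}$ and $R_{t_i}-R_{s_i}$ are independent exponentials with rates $1$ and $\mu_i^s(t_i)$. The event $\Phi(t)_i=t_i$ requires $R_{t_i}\le e^{2\Delta(s,t)}R_{s_i}$. Therefore
\[
\Prob\bigl(\Phi(t)_i=t_i\mid\Phi(s)_i=s_i\bigr)\le\mu_i^s(t_i)\bigl(e^{2\Delta(s,t)}-1\bigr)\le\frac{6\Delta(s,t)}J,
\]
where we used $\mu_i^s\le e^{1/2}/J$ and $\Delta\le1/2$.

Let $F$ be the number of fixed points of $\Phi$. The rows of $(\xi_{ij})$ are independent, so $\E[F\mid\Phi(s)=s]\le K(s)$. By Jensen's inequality,
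\[
1\ge\Prob(F\ge1)=\sum_s\pi(s)\,\E\bigl[F^{-1}\mid\Phi(s)=s\bigr]\ge\sum_s\frac{\pi(s)}{K(s)}.
\]
The left side of~\eqref{eq:finite} equals $\sum_s(\pi(s)/K(s))^{1/2}(J^{-k}K(s))^{1/2}$, so Cauchy--Schwarz proves the claim.

\textbf{Step 2: coupling the synthetic samples.} Fix an array $(x_{ij})\in\sX^{k\times J}$ and write $x(s)=(x_{is_i})_{i\in[k]}$. Apply Lemma~\ref{lem:couple} to the family $(Q_{x(s)})_s$, and take $m$ independent copies of the coupling. This gives samples $W(s)\sim Q_{x(s)}^m$ on one probability space.

If $d_H(s,t)=r\ge1$, then $H=d_H(W(s),W(t))$ is binomial with mean at most $2mr\tau$. Moreover, $\E H^r\le(\E H+r)^r$. To see this, expand $H^r$ into products of indicators and sum over one index at a time. Indices already used contribute at most $r$, and the other indices contribute at most $\E H$.

Set $g_i(s;j)=\lambda f_i(x(s),W(s);x_{ij})$. Then $\Delta(s,t)\le|\lambda|(br+b'H)$, so
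\[
\|\Delta(s,t)\|_r\le2|\lambda|r(b+m\tau b').
\]
At most $\binom krJ^r\le(ekJ/r)^r$ points $t$ lie at distance $r$ from $s$. Since $24e<66$,
\[
\E K(s)\le\sum_{r\ge0}\bigl(12e|\lambda|k(b+m\tau b')\bigr)^r\le2 .
\]
Taking expectations in~\eqref{eq:finite} gives
\begin{equation}\label{eq:array}
J^{-k}\sum_s\int\prod_{i=1}^k\left(\frac{e^{\lambda f_i(x(s),w;x_{is_i})}}{J^{-1}\sum_je^{\lambda f_i(x(s),w;x_{ij})}}\right)^{1/2}Q_{x(s)}^m(dw)\le\sqrt2 .
\end{equation}
This holds for every array, and it no longer involves the coupling.

\textbf{Step 3: passing to the population.} Integrate~\eqref{eq:array} over an array $(X_{ij})$ with i.i.d.\ entries of law $P$. By symmetry, all $s$ contribute equally, so consider $s=(1,\dots,1)$. The first column plays the role of $X$, and the other columns are independent of $(X,W)$. As $J\to\infty$, the $i$th denominator converges almost surely to
\[
\int e^{\lambda f_i(X,W;z)}P(dz)\le1+\lambda^2v\le e^{\lambda^2v}.
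\]
Bounded convergence yields $\E e^{\lambda Y/2}\le\sqrt2\,e^{k\lambda^2v/2}$ for all $|\lambda|\le1/A$.

Now take $\lambda=\min\{1/A,\sqrt{p/(kv)}\}$ and use $|Y|^p\le(2p/(e\lambda))^p(e^{\lambda Y/2}+e^{-\lambda Y/2})$. We obtain $\|Y\|_p\lesssim p/\lambda\le Ap+\sqrt{kvp}$. This proves the lemma for $p\le k$. For $p>k$, use $|Y|\le ka$.
\end{proof}

We now reduce the fluctuation of an arbitrary generator to the linear case.

\begin{lemma}[Fluctuation of the generator]\label{lem:fluct}
In the setting of Theorem~\ref{thm:main}, for every $p\ge1$,
\[
\|\Delta_{\fl}\|_p\lesssim n\tau\gamma p+M\omega\sqrt{np}+M\tau\min\{\sqrt{np},\ p\log(en)\}.
\]
\end{lemma}

\begin{proof}
For $I\subseteq[n]$, let $Q^I$ be obtained from $Q_S$ by integrating out the entries indexed by $I$ with respect to $\sD$. Let $Q^{(k)}$ be the average of $Q^I$ over all $I$ of size $k$. Then $Q^{(0)}=Q_S$ and $Q^{(n)}=\Qb$. Deleting a uniform element from a uniform $k$-set gives a uniform $(k-1)$-set. Telescoping therefore gives
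\begin{equation}\label{eq:shapley}
Q_S-\Qb=\sum_{k=1}^n\frac1k\binom nk^{-1}\sum_{|I|=k}\ \sum_{i\in I}\bigl(Q^{I\setminus\{i\}}-Q^I\bigr).
\end{equation}

Fix $I$ with $|I|=k$ and condition on $S_{[n]\setminus I}$. The signed measure $Q^{I\setminus\{i\}}-Q^I$ now depends on $S_I$ only through $z_i$. Denote it by $\nu_i(z_i)$, and define
\[
f_i(x,w;z)=\int\ell\bigl(\sA(T_{x,w}),\cdot\bigr)\,d\nu_i(z),
\]
where $T_{x,w}$ is the augmented sample with $S_I=x$ and $S_G=w$. Note that $\nu_i(z)$ does not depend on $(x,w)$.

We check the hypotheses of Lemma~\ref{lem:linear} with $X=S_I$ and $P=\sD$.
\begin{itemize}
\item Since $\int\nu_i(z)\,\sD(dz)=0$, each $f_i$ is centered.
\item The measure $\nu_i(z)$ is an average of differences $Q_{S'}-Q_{S''}$ over neighbors $S',S''$. Hence $|\int\varphi\,d\nu_i(z)|\le\tau(\sup\varphi-\inf\varphi)$ for bounded $\varphi$. We may take $a=M\tau$ and $b=b'=2\beta\tau$.
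\item For fixed $(x,w)$, the loss is a fixed function with values in $[0,M]$. Jensen's inequality over the entries in $I\setminus\{i\}$ and the definition of $\omega$ allow $v=M^2\omega^2$.
\end{itemize}
The resulting bound does not depend on $S_{[n]\setminus I}$, so it holds unconditionally. By~\eqref{eq:shapley} and Minkowski's inequality,
\[
\|\Delta_{\fl}\|_p\lesssim\sum_{k=1}^n\frac1k\Bigl(k\tau\gamma p+M\omega\sqrt{kp}+M\tau\min\{p,k\}\Bigr).
\]
Finally, $\sum_{k\le n}k^{-1/2}\le2\sqrt n$, and $\min\{p,k\}/k$ is at most both $\sqrt{p/k}$ and $p/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Delta_{\mix}=\frac nN\Delta_1+\frac mN\Delta_2$, where
\[
\Delta_1=\sR_{\sD}(h)-\widehat\sR_S(h),\qquad\Delta_2=\sR_{Q_S}(h)-\widehat\sR_{S_G}(h).
\]
The second term is absent if $m=0$.

For $\Delta_1$, apply Lemma~\ref{lem:linear} with $X=S$, $W=S_G$ and
\[
f_i(x,w;z)=\tfrac1n\bigl(\sR_{\sD}(\sA(x,w))-\ell(\sA(x,w),z)\bigr).
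\]
Here $a=M/n$, $v=a^2$ and $b=b'=2\beta/n$. Since $\min\{p,n\}\le\sqrt{np}$, we get $\|\Delta_1\|_p\lesssim\gamma p+M\sqrt{p/n}$.

For $\Delta_2$, condition on $S$ and apply the lemma in the same way with $X=S_G$, $P=Q_S$ and empty $W$. This gives $\|\Delta_2\|_p\lesssim\beta p+M\sqrt{p/m}$.

We also have the deterministic bounds $|\Delta_1|,|\Delta_2|\le M$ and $|\Delta_{\fl}|\le M\TV(Q_S,\Qb)\le Mn\tau$. Take $p=\log(3/\delta)\lesssim L$, and apply $\Prob(|Y|>e\|Y\|_p)\le e^{-p}$ to $\Delta_1$, $\Delta_2$ and $\Delta_{\fl}$. By Lemma~\ref{lem:fluct} and $\omega\le\tau$, with probability at least $1-\delta$,
\[
|\Delta_{\mix}|\lesssim E_{\mix},\qquad|\Delta_{\fl}|\lesssim\min\{E_{\fl},E_{\fl}'\}.
\]
Both branches of~\eqref{eq:main} now follow from~\eqref{eq:split} and $|\sR_P(h)-\sR_{P'}(h)|\le M\TV(P,P')$. Finally,
\[
\frac mNE_{\fl}+E_{\mix}\le\frac{n(1+m\tau)^2+m}{N}\beta L+\frac{(1+m\tau)\sqrt n+\sqrt m}{N}M\sqrt L
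\le2\kappa\beta L+2M\sqrt{\frac{\kappa L}N},
\]
which proves~\eqref{eq:kappa}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Throughout, $L_0$ is a sufficiently large universal constant. We write $|v|_1$ for the $\ell_1$ norm of a vector, and $\clip$ for coordinatewise projection onto $[-1,1]$.

If $L_0\le L\le k$, independent uniform signs $s_1,\dots,s_k$ satisfy
\begin{equation}\label{eq:signs}
\Prob\Bigl(\sum_is_i\ge c\sqrt{kL}\Bigr)\ge e^{-L/2}.
\end{equation}
To see this, split the signs into $\lfloor L/8\rfloor$ nearly equal blocks. By symmetry and the Paley--Zygmund inequality, a block of size $l$ has sum at least $\sqrt l/2$ with probability at least $3/32>e^{-4}$.

\begin{lemma}[A code with a rare clear winner]\label{lem:code}
There is a universal $c_0>0$ with the following property. Let $L_0\le L\le d$, and let $V\in[-1,1]^d$ be random with $\E|V|_1\ge d/16$. There is a nonempty set $\sC=-\sC\subseteq\{-1,1\}^d$ such that, with probability at least $e^{-L/2}$, some $w\in\sC$ satisfies
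\begin{equation}\label{eq:winner}
\ip wV\ge c_0d,\qquad\ip wV-\max_{w'\in\sC\setminus\{w\}}\ip{w'}V\ge c_0L .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Prob(|V|_1\ge d/32)\ge1/32$. Fix $v\in[-1,1]^d$ with $|v|_1\ge d/32$. Let $F(t)=\Prob(\ip wv\ge t)$ for uniform $w\in\{-1,1\}^d$, and put $\eta=1/256$.

If $\ip wv\le d/64$, the negative terms $w_iv_i$ have total absolute value at least $d/128$. So at least $\eta d$ of them are at most $-\eta$. Flipping any one of these signs raises $\ip wv$ by at least $2\eta$. Counting edges of the cube gives
\[
\eta\bigl(F(t)-F(t+2\eta)\bigr)\le F(t+2\eta)\qquad\text{if }t+2\eta\le d/64 .
\]
By iteration, there is a universal $C$ such that
\begin{equation}\label{eq:hazard}
F(t+s)\ge e^{-C(1+s)}F(t)\qquad\text{if }t,s\ge0\text{ and }t+s+1\le d/64 .
\end{equation}

Let $K=\lfloor\frac18\exp(d/(2\cdot128^2))\rfloor$, which does not depend on $v$. Let $t$ be the least positive integer with $F(t)\le1/(8K)$. Hoeffding's inequality gives $t\le d/128+1$. Since $F(0)\ge1/2$, inequality~\eqref{eq:hazard} gives $e^{-C(1+t)}/2\le1/(8K)$. Hence $t\ge c_1d$ for a universal $c_1>0$. Minimality of $t$ and~\eqref{eq:hazard} also give $F(t)\ge e^{-2C}/(8K)$.

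Set $c_0=\min\{c_1,1/256,1/(4C)\}$. Draw $w_1,\dots,w_K$ independently and uniformly, and let $\sC=\{\pm w_1,\dots,\pm w_K\}$. Then~\eqref{eq:winner} holds at $v$ if one $w_j$ has $\ip{w_j}v\ge t+c_0L$ and all others have $|\ip{w_l}v|<t$. This event has probability
\[
KF(t+c_0L)\bigl(1-2F(t)\bigr)^{K-1}\ge\tfrac3{32}e^{-3C}e^{-L/4}.
\]
Averaging over $V$ shows that some fixed $\sC$ succeeds with probability at least $\frac3{1024}e^{-3C}e^{-L/4}$. This exceeds $e^{-L/2}$ when $L_0$ is large.
\end{proof}

For such a code and $w\in\sC$, define the ramp
\[
\phi_w(v)=\min\Bigl\{1,\ \frac1{c_0L}\Bigl(\ip wv-\max_{w'\in\sC\setminus\{w\}}\ip{w'}v\Bigr)_+\Bigr\}.
\]
At most one ramp is nonzero at any point, and $\phi_{-w}(-v)=\phi_w(v)$. On the event~\eqref{eq:winner}, the winner has $\phi_w(V)=1$. Each ramp is $2/(c_0L)$-Lipschitz in $\ell_1$, so
\begin{equation}\label{eq:ramp}
\sum_{w\in\sC}|\phi_w(v)-\phi_w(v')|\le\frac{4|v-v'|_1}{c_0L}.
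\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By scaling, let $M=1$. Put $\Lambda=nm\tau^2$ and
\begin{gather*}
T_1=\varepsilon,\qquad T_2=\sqrt{L/N},\qquad T_3=\min\{1,\beta L\},\\
T_4=\min\{1,\tau\sqrt{nL}\},\qquad T_5=\min\{1,n\tau,\Lambda\beta L\}.
\end{gather*}
We have $\frac mNE_{\fl}+E_{\mix}\le\frac nN(1+m\tau)\Psi_n(\gamma)+\beta L+T_2$. If $m\tau\le1$, the first term on the right is $\lesssim\beta L+T_2$. If $m\tau>1$, it is $\lesssim n\tau\min\{1,m\tau\beta L\}+\tau\sqrt{nL}$. So the minimum in the theorem is $\lesssim\max_jT_j$. If $\tau\ge1/n$, then $T_5=\min\{1,\Lambda\beta L\}$. Since $m/N\ge1/2$, both expressions in the theorem then have the order of $\max_jT_j$.

Call $T$ \emph{attainable} if some admissible instance has $|\Gen|\gtrsim T$ with probability greater than $\delta=e^{1-L}$. It suffices to show that each $T_j$ is attainable. We will use $\frac12e^{-L/2}>2\delta$. All the constructions below are permutation invariant.

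\textbf{The term $T_1$.} Let $\sD$ be Bernoulli$(\varepsilon)$, let $Q_S$ be the point mass at $0$, and let $\ell(h,z)=z$. The training loss has mean at most $\varepsilon/2$. By Markov's inequality, $\Gen\ge\varepsilon/4$ with probability at least $1/3$.

\textbf{The term $T_2$.} Let $Q_S=\sD$ be uniform on $\{-1,1\}$ and $\ell(h,z)=(1-z)/2$, and apply~\eqref{eq:signs}.

\textbf{The term $T_3$.} This is the known i.i.d.\ bound~\cite{dew,nn2}; we include a short proof for completeness. Let $d=N$, and let $Q_S=\sD$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Let $B$ be the sum of all $N$ examples, and put $V_i=B_i\mathbf 1\{|B_i|=1\}$. Then $\E|V_i|\ge(1-1/N)^{N-1}\ge1/e$, and replacing one example moves $V$ by at most $2$ in $\ell_1$. Take the code from Lemma~\ref{lem:code}, and set
\[
h=\theta\sum_w\phi_w(V)\,w,\qquad\theta=\min\{1,c_0\beta L/4\},\qquad\ell(h,z)=\frac{1-\ip hz}2 .
\]
By~\eqref{eq:ramp} this learner is $\beta$-stable, and $\Gen=\ip hB/(2N)$. Given $V$, the vector $B-V$ is symmetric. Hence $\Gen\ge c_0\theta/2$ with probability at least $\frac12e^{-L/2}$.

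\textbf{Unbiased generators.} For the last two terms, an example is a pair $z=(x,y)$. Let $P$ be a law for $x$, and let $q_{x_{1:n}}$ be a law for $y$ that depends on $x_1,\dots,x_n$. Set
\[
\sD=P\otimes\E_{x_{1:n}\sim P^n}q_{x_{1:n}},\qquad Q_S=P\otimes q_{x_{1:n}} .
\]
Then $\Qb=\sD$, and $Q$ is as stable as $q$. Write $\Gamma=\sR_{\sD}(h)-\sR_{Q_S}(h)$. For a $\tau$-stable generator and a $\beta'$-stable learner, the bound on $\Delta_{\mix}$ in Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:reduce}
\Gen\ge\frac mN\Gamma-C_1\bigl((1+n\tau)\beta'L+T_2\bigr)
\end{equation}
with probability at least $1-\delta$, where $C_1$ is universal.

To prove that $T$ is attainable, it is enough to obtain $\Gen\ge cT-C_1T_2$ with probability greater than $\delta$. Indeed, either the right side is at least $cT/2$, or $T\lesssim T_2$.

\textbf{The term $T_4$.} Let $x$ be a uniform sign. Under $q_{x_{1:n}}$, let $y$ be a sign with mean $\theta=\clip(\tau\sum_ix_i)$. This kernel is $\tau$-stable. The loss $(1-y)/2$ has $\beta'=0$ and $\Gamma=\theta/2$. Now combine~\eqref{eq:signs} with~\eqref{eq:reduce}.

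\textbf{The term $T_5$.} We may assume $n\tau^2L\le1$, since otherwise $T_4=1$. We may also assume $\Lambda\ge\Lambda_0$ for a large universal $\Lambda_0$, since otherwise $T_5\le\Lambda_0T_3$.

\emph{Parameters.} Define
\[
d=\min\Bigl\{n,\Bigl\lceil\frac1{n\tau^2}\Bigr\rceil\Bigr\},\quad
\sigma=\sqrt{n/d},\quad
\alpha=\min\{1,n\tau\},\quad
\rho=\frac{c_0\tau\sigma L}{16},\quad
\mu=m\rho .
\]
Considering the cases $n\tau\le1$ and $n\tau>1$ gives
\begin{equation}\label{eq:params}
d\ge L,\qquad1\le\sigma\le\max\{1,n\tau\},\qquad
\frac{n\tau}2\le\alpha\sigma\le n\tau,\qquad
\mu\ge\alpha\mu\ge\frac{c_0\Lambda L}{32}.
\end{equation}
Also $\rho\le1$, because $n\tau^2L\le1$ and $\tau L\le\tau\sqrt{nL}\le1$.

Let $P$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Put $B=\sum_{j\le n}x_j$ and $V=\clip(B/\sigma)$. Replacing one $x_j$ moves $V$ by at most $2/\sigma$ in $\ell_1$. We have $\E B_i^2=\sigma^2$ and $\E B_i^4\le\sigma^2+3\sigma^4\le4\sigma^4$. By the Paley--Zygmund inequality, $\Prob(|B_i|\ge\sigma/2)\ge9/64$. Thus $\E|V_i|\ge1/16$, and Lemma~\ref{lem:code} supplies a code $\sC$.

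\emph{Generator.} Under $q_{x_{1:n}}$, let $y=(\zeta,u)$ have two independent parts:
\[
\Prob(\zeta=\pm e_i)=\frac{1\pm\alpha V_i/2}{2d},\qquad
\Prob(u=w)=\rho\,\phi_w(V)\quad(w\in\sC),
\]
with $u=0$ otherwise. The part $u$ informs the learner, and the loss is evaluated on $\zeta$. Replacing one $x_j$ moves the law of $\zeta$ by at most $\alpha/(2\sigma d)=\alpha\sigma/(2n)\le\tau/2$ in total variation. By~\eqref{eq:ramp}, it moves the law of $u$ by at most $8\rho/(c_0\sigma L)=\tau/2$. So the generator is $\tau$-stable.

\emph{Learner.} Let $\beta'=\min\{\beta,1/(2\mu)\}$, and set
\[
h=\clip\Bigl(\beta'\sum_{j=1}^Nu_j\Bigr),\qquad\ell(h,z)=\frac{1-\ip h\zeta}2 .
\]
The sum runs over all real and synthetic examples. This learner is $\beta'$-stable. Since $\E V=0$, the mean of $\zeta$ is $0$ under $\sD$. Under $Q_S$ it is $\alpha V/(2d)$. Hence
\[
\Gamma=\frac{\alpha\ip hV}{4d}.
\]

\emph{Size of the error.} Condition on $x_{1:n}$ such that~\eqref{eq:winner} holds, with winner $w$. The synthetic $u_j$ sum to $Hw$, where $H\sim\mathrm{Bin}(m,\rho)$. By Chebyshev's inequality, $\mu/2\le H\le2\mu$ with probability at least $1-4/\mu$.

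The real $u_j$ are independent of $x_{1:n}$. They are i.i.d., symmetric, and nonzero with probability at most $\rho$. Their sum $U$ therefore satisfies $\E|U|_1\le d\sqrt{n\rho}\le d\sqrt\mu$. So $|U|_1\le4d\sqrt\mu$ with probability at least $3/4$.

By~\eqref{eq:params}, $\mu$ is large when $\Lambda_0$ is large, so both events hold with conditional probability at least $1/2$. On them $\beta'H\le1$, which gives $|h-\beta'Hw|_1\le\beta'|U|_1$. Consequently,
\[
\Gamma\ge\frac{\alpha\beta'}4\Bigl(\frac{c_0\mu}2-4\sqrt\mu\Bigr)\ge\frac{c_0}{16}\,\alpha\mu\beta' .
\]
By~\eqref{eq:params}, we have $\alpha\mu\beta'\gtrsim\Lambda\beta'L$. On the other hand, $1+n\tau\le1+\sqrt\Lambda$ because $n\le m$. For large $\Lambda_0$, the term $C_1(1+n\tau)\beta'L$ in~\eqref{eq:reduce} is therefore at most $\Gamma/4$. Finally,
\[
\alpha\mu\beta'=\min\{\alpha\mu\beta,\ \alpha/2\}\gtrsim T_5 .
\]
Since $m/N\ge1/2$, we conclude that $\Gen\ge cT_5-C_1T_2$ with probability at least $\frac12e^{-L/2}-\delta>\delta$.
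\end{proof}

\subsection{Proof of Theorem~\ref{thm:gmm}}\label{app:gmm}

\begin{proof}
The vectors $\xi_i=(y_ix_i-\boldsymbol\mu)/\sigma$ are independent standard Gaussians. Let $\Pi$ be the projection onto the centered Euclidean ball of radius $R=\sqrt d+\sqrt{2\log(2n^2/\delta)}$. For the analysis only, let $Q'_S$ be the generator with mean parameter $\boldsymbol\mu+\frac\sigma n\sum_i\Pi(\xi_i)$.

By Gaussian concentration and a union bound, $Q'_S=Q_S$ except with probability $\delta/(2n)$. When they are equal, we use the same synthetic sample for both. It is thus enough to apply Theorem~\ref{thm:main} to $Q'$ with failure probability $\delta/2$.

Under all these distributions, $y$ is uniform and independent of $yx$. Two Gaussians with identity covariance and means at distance $r$ are within $r/2$ in total variation. Hence $Q'$ is $\tau$-stable with $\tau=R/n$. For $\varphi$ with values in $[0,1]$, the map $\xi_i\mapsto\int\varphi\,dQ'_S$ is $1/n$-Lipschitz. The Gaussian Poincar\'e inequality then gives $\omega\le1/n$.

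Under $\Qb$, the vector $yx$ has law $\mathcal N(\boldsymbol\mu,\sigma^2(1+1/n)I_d)$. Therefore
\[
d_{\mathrm{KL}}(\Qb\,\|\,\sD)=\frac d2\Bigl(\frac1n-\log\Bigl(1+\frac1n\Bigr)\Bigr)\le\frac d{4n^2}.
\]
By Pinsker's inequality and $\TV(\E Q'_S,\Qb)\le\delta/(2n)$, the bias of $Q'$ is $\lesssim\sqrt d/n$.

Finally, $\gamma\le KM(1/N+\tau)\le2KMR/n$. Using~\eqref{eq:refined} in~\eqref{eq:main} gives
\[
|\Gen|\lesssim\frac{M\sqrt d}n+\frac{KMR^2L}n+M\sqrt{\frac Ln}+\frac{MRL\log(en)}n .
\]
The theorem follows from $R\log(en)\le R^2+\log^2(en)\lesssim d+L+\log^2n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

\begin{proof}
Here $\Qb=\E G(X_1)$. Replacing one example, or even one whole block, moves $Q_S$ by at most $1/q$. Since $(1+m/q)\beta\le N\beta/q$, Theorem~\ref{thm:main} gives $|\Delta_{\mix}|\lesssim N\beta L/q+M\sqrt{L/q}$ with probability at least $1-\delta/2$.

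For $\Delta_{\fl}$, apply Lemma~\ref{lem:linear} with the $q$ blocks as coordinates and
\[
f_j(x,w;z)=\tfrac1q\bigl(\sR_{\Qb}(\sA(x,w))-\sR_{G(z)}(\sA(x,w))\bigr),\qquad z\in\sZ^k .
\]
The hypotheses hold with $\tau=1/q$, $a=M/q$, $v=a^2$, $b=2k\beta/q$ and $b'=2\beta/q$. Hence
\[
\|\Delta_{\fl}\|_p\lesssim\Bigl(k+\frac mq\Bigr)\beta p+M\sqrt{\frac pq}=\frac{N\beta p}q+M\sqrt{\frac pq}.
\]
Markov's inequality with $p=\log(2e/\delta)$ and the decomposition~\eqref{eq:split} complete the proof.
\end{proof}

\end{document}
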